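# One orphaned consumer removes order √M species from a weakly disordered, well-supplied community of M specialists

Claude

*Autonomous unpublished manuscript*

**Abstract.** A community in which every species eats its own resource is the simplest ecosystem one could try to engineer. We ask how it first fails in MacArthur's consumer-resource model when Gaussian off-target consumption of strength $\sigma$ is added. We take $M$ species and $M$ resources, with a common supply $K$ and maintenance cost $m$, and let $M\to\infty$ and $\sigma\to0$. For mean-zero noise and $K>2m$, we prove that the steady state fails discontinuously. At the threshold $\sigma\approx(2\log M)^{-1/2}$, either no resource is lost and $o(\sqrt M)$ species die, or a few consumers outlive their own resources, reach abundances of order $\sqrt M$, and order $\sqrt M$ other species die. We find the limit law of this avalanche. The second moment of the abundances jumps from $(K-m)^2$ to $2(K-m)^2-m^2$, and keeps this value however slowly $\sigma$ vanishes. For $m<K\le2m$ there is no jump. If the noise has a mean large enough to make all consumption rates positive, the jump occurs for every $K>m$.

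## I. Introduction

No engineered community has exactly the interactions it was meant to have. Since May [1], such errors have been modeled by random matrices. For a designer, it matters both how much error can be tolerated and how much is lost once that tolerance is exceeded.

In Lotka–Volterra models, both questions have been studied in detail. Bizeul and Najim [2] proved that $M$ weakly interacting species cease to have a positive equilibrium when the noise reaches $(2\log M)^{-1/2}$. Beyond this point the damage is gradual. Abundances follow a truncated Gaussian [3,4], and the first extinctions are well predicted by counting the negative entries of a linear system [5].

Cui, Marsland and Mehta [6] posed the corresponding problem for consumers and resources. They added noise to the preferences of $M$ specialists and found that strong noise makes the community resemble a fully random one. When resources could go extinct, they also saw zero modes in the competition matrix and a large susceptibility at much weaker noise, $\sigma\approx0.2$. Using the cavity method [7], they interpreted this as a second-order transition.

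Their model contains an object with no counterpart in fully random consumer-resource models [7,8]: a specialist that survives after its own resource has gone extinct. We call it an *orphan*. What does one orphan do to the rest of the community?

We show that, when the supply is high, it causes order $\sqrt M$ extinctions and lowers the Simpson diversity by a finite factor. The onset occurs at the Bizeul–Najim threshold, but it is discontinuous, and the linear system misses its size by a power of $M$. We prove this throughout the regime $\sigma\to0$, from a single orphan to a slowly vanishing fraction of orphans.

### A. Models

We study the model with resource extinction of Ref. [6],

$$\frac{dN_i}{dt}=N_i\Big(\sum_\alpha\bar C_{i\alpha}R_\alpha-m\Big),\qquad \frac{dR_\alpha}{dt}=R_\alpha\Big(K-R_\alpha-\sum_jN_j\bar C_{j\alpha}\Big),$$

with

$$\bar C=I+\frac{\mu}{M}\mathbf 1\mathbf 1^T+X,\qquad X_{i\alpha}\ \text{i.i.d. }\mathcal N(0,\sigma^2/M).$$

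Here $\mathbf 1$ is the all-ones vector, and $\mu=0$ until Sec. II D. Steady states scale linearly with $(K,m)$, so we set $m=1$ and assume $K>1$. The designed state is $R_\alpha=1$ and $N_i=n:=K-1$.

By a *steady state* we mean an uninvadable one:

$$N,R\ge0,\quad s:=\mathbf 1-\bar CR\ge0,\quad u:=R+\bar C^TN-K\mathbf 1\ge0,\quad N_is_i=R_iu_i=0. \tag{1}$$

These are the optimality conditions for projecting $K\mathbf 1$ onto $\{R\ge0:\bar CR\le\mathbf 1\}$ [9]. A steady state therefore exists, and $R$ is unique. Our results hold for every steady state. We write $D_N$ and $D_R$ for the numbers of extinct species and resources, and $\langle\cdot\rangle$ for an average over indices. An orphan is an index with $N_i>0$ and $R_i=0$.

If all species survived, the resource levels would be $r=(I+X)^{-1}\mathbf 1$. We call $\epsilon_i=\max(-r_i,0)$ the *deficit* of resource $i$. Let $J$ be the number of positive deficits, and let $|\epsilon|_2^2=\sum_i\epsilon_i^2$. The relevant small parameter is

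$$p=\Pr\big(\xi>\sqrt{\sigma^{-2}-1}\big),\qquad \xi\sim\mathcal N(0,1).$$

Throughout, we assume

$$M\to\infty,\qquad\sigma\to0,\qquad Mp\to\lambda\in[0,\infty]. \tag{2}$$

A finite positive $\lambda$ corresponds to $\sigma^{-2}=2\log M-\log(4\pi\log M)+1-2\log\lambda+o(1)$.

Limits and $o(1)$ terms are in probability, and $f\sim g$ means $f/g\to1$. A statement made "on" an event may fail on a part of that event whose probability tends to zero.

## II. Results

### A. An avalanche at the first deficit

**Theorem 1.** *Assume (2), $\mu=0$ and $K>2$. Put $a_*=\sqrt{K(K-2)}$.*

*(a) On $\{J=0\}$, no resource is extinct, $D_N\le M^{1/(n^2+1)+o(1)}=o(\sqrt M)$, and $\langle(N-n)^2\rangle\to0$.*

*(b) On $\{J\ge1\}$,*

$$D_N\sim\frac{\sqrt M\,|\epsilon|_2}{a_*\sigma^2},\qquad \frac1M\sum_i\Big(N_i-n-a_*\sqrt M\,\frac{\epsilon_i}{|\epsilon|_2}\Big)^2\to0. \tag{3}$$

*In particular, $\langle N\rangle\to n$ and $\langle N^2\rangle\to2n^2-1$. The set of orphans differs from $\{i:r_i<0\}$ in $o(J)$ indices, and equals it if $\lambda<\infty$.*

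The proof is in Appendices B and D. Combined with the statistics of the deficits (Lemma 2), the theorem gives three regimes.

**Designed regime ($\lambda=0$).** With high probability there is no deficit, and part (a) applies.

**Critical regime ($0<\lambda<\infty$).** The number of orphans converges in law to a Poisson variable $J_\lambda$ of mean $\lambda$, and

$$\frac{D_N}{\sqrt M}\ \Longrightarrow\ \sqrt{\frac{E_1^2+\dots+E_{J_\lambda}^2}{K(K-2)}}. \tag{4}$$

The $E_j$ are unit exponentials, independent of each other and of $J_\lambda$. A lone orphan has abundance $(1+o(1))\sqrt{K(K-2)M}$. The size of its deficit sets the number of extinctions, but to leading order it does not affect the orphan's own abundance.

**Many-orphan regime ($\lambda=\infty$).** There are $(1+o(1))Mp$ orphans, and extinctions obey a square-root law:

$$\frac{D_N}{M}\sim\sqrt{\frac{2}{K(K-2)}\cdot\frac{\#\text{orphans}}{M}}. \tag{5}$$

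The following heuristic explains these formulas. A living specialist pins its resource near a fixed level. When an orphan eats that resource, the specialist declines while the resource level stays put. The orphan is therefore limited only through resources whose specialists have died.

If a fraction $f$ of the species is extinct, the orphan's self-limitation is about $\sigma^2f$. This is the denominator in "Case 2" of the cavity solution in Ref. [6]. Deficits have size $\sigma^2$, so orphans add $a^2\approx2p/f^2$ to $\langle N^2\rangle$. This raises the noise felt by the other species, giving $f\approx p^{n^2/(n^2+1+a^2)}$. A finite nonzero $a$ requires $f\approx\sqrt p$, which forces $a^2=n^2-1=a_*^2$.

### B. Infinitesimal noise and a threshold in supply

**Theorem 2.** *Assume (2) with $\lambda>0$, $\mu=0$ and $1<K\le2$. Then $\langle(N-n)^2\rangle\to0$.*

Both theorems allow $\sigma$ to vanish arbitrarily slowly. A diagonal choice of sequences therefore gives, for every $K>1$ and $\eta>0$,

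$$\lim_{\sigma\downarrow0}\ \limsup_{M\to\infty}\ \Pr\Big(\big|\langle N^2\rangle-\max(n^2,2n^2-1)\big|>\eta\Big)=0. \tag{6}$$

Thus, for $\langle N^2\rangle$, the large-community and zero-noise limits commute exactly when $K\le2$.

The mean parameters of Ref. [6] correspond to $K=10$. There, the normalized Simpson diversity $\langle N\rangle^2/\langle N^2\rangle$ falls from $1$ to $81/161$ under infinitesimal noise. In the variant of Ref. [6] that allows negative resource levels, there is no such jump (Appendix D).

### C. Resource extinctions and zero modes

Following Ref. [6], let $A_{ij}=\sum_{\alpha:R_\alpha>0}\bar C_{i\alpha}\bar C_{j\alpha}$ be the competition matrix of the surviving species. Let $\nu=M^{-1}\mathrm{Tr}\,A^{-1}$ be the mean susceptibility.

**Theorem 3.** *Under the assumptions of Theorem 1, the following hold on $\{J\ge1\}$.*

*(a) $D_R=M\,p^{\min(1,\beta)+o(1)}$, where $\beta=K^2/(2n^2-1)$.*

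*(b) $A$ has one eigenvalue of size $p^{1/2+o(1)}$ for each orphan. Its other eigenvalues are $1+O(\sigma)$, and $\nu\to1$.*

We have $\beta<1$ exactly when $K>2+\sqrt3$. Above this second threshold, a single deficit eliminates $M^{1-\beta+o(1)}$ resources, almost all of them together with their specialists.

Part (b) identifies the near-zero modes with the orphans. It also shows that, in the regime (2), the mean susceptibility does not detect the transition.

### D. Positive consumption rates

Mean-zero noise makes some consumption rates negative, but the avalanche does not depend on them.

**Theorem 4.** *Assume (2) with $\lambda>0$. Let $K>1$, and let $\mu=\mu_M\ge0$ satisfy $\mu/(1+\mu)\to\rho$. Then Theorems 1, 2 and 3(a) hold with $N$ replaced by $(1+\mu)N$, and with $K$ replaced by $K+\rho$ in their hypotheses and conclusions.*

If $\mu\ge3\sigma\sqrt{M\log M}$, then every entry of $\bar C$ is positive with high probability, and $\rho=1$. The avalanche then occurs for every $K>1$.

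## III. Discussion

A well-supplied community of specialists does not degrade gradually under weak Gaussian noise. One deficit changes $\langle N^2\rangle$ by the same amount as a great many deficits, while the mean abundance is unchanged to leading order. With mean-zero noise, lowering the supply to $K\le2m$ removes the jump. This recalls the paradox of enrichment [10], although no oscillation is involved.

The results also suggest an origin for the value $\sigma\approx0.2$ in Ref. [6], where 4000 communities of size 100 were averaged. The asymptotic estimate $4\times10^5\,p$ for the number of deficits in such a run passes one between $\sigma=0.21$ and $\sigma=0.22$. This comparison is only suggestive. Our corrections vanish slowly, since $\sigma^{-2}$ is at most of order $\log M$ when deficits occur.

Our theorems concern steady states at a given noise level. They do not describe the time course of the extinctions, or the behavior at fixed $\sigma$ beyond Eq. (6). They also assume the identity design and equal supplies and costs, whereas the simulations of Ref. [6] include some variation in both. It would be useful to know which other designs avoid the avalanche.

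## Appendix A: Setup and random matrix estimates

### 1. Notation

From here on, norms, traces and set sizes are normalized:

$$\langle x,z\rangle=\tfrac1M\textstyle\sum_ix_iz_i,\quad\|x\|^2=\langle x,x\rangle,\quad\|x\|_1=\langle|x|\rangle,\quad\mathrm{tr}=\tfrac1M\mathrm{Tr},\quad|\mathcal T|=\tfrac1M\#\mathcal T.$$

Matrices carry the operator norm. The letters $C,c$ denote positive constants, and $x_\pm=\max(\pm x,0)$. A vector is *$\theta$-sparse* if its support has size at most $\theta$. Put

$$\|w\|_{(\theta)}=\max_{|\mathcal T|\le\theta}\|w1_{\mathcal T}\|,\qquad\omega(\theta)=\sqrt{\theta\log(e/\theta)}.$$

For a matrix $Z$, write $Z^\circ=Z-(\mathrm{tr}Z)I$ and $\mathrm{sd}(Z)^2=\mathrm{tr}\,Z^{\circ T}Z^\circ$. Define

$$H=(I+X)^{-1},\quad W=H-I,\quad v=\mathrm{sd}(W),\quad\kappa=\mathrm{tr}H^TH,\quad F=H^TH-\kappa I,$$

$$Z_j=KH^T-H^TH+j\kappa H\quad(j=0,1),\qquad Y(x)=Z_0\mathbf 1+W^Tx.$$

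For $\mu=0$, solving the definitions in (1) for $R$ and $N$ gives

$$R=r-s-Ws,\qquad N=Y(u)+u+\kappa s+Fs, \tag{A1}$$

$$N+\kappa R-u=Z_1\mathbf 1+W^Tu+(F-\kappa W)s. \tag{A2}$$

When $\lambda>0$, we write $f\preceq g$ for $f\le p^{-o(1)}g$. Since $\log(1/p)\sim1/(2\sigma^2)$, this notation absorbs constants and powers of $\sigma$. We will repeatedly use the following Gaussian tail estimate. If $\zeta$ has mean $h+o(1)$ and variance $\sigma^2(d+o(1))$, with $h,d>0$, then

$$\Pr(\zeta<0),\quad\mathbb E\zeta_-^2,\quad\text{and the density of }\zeta\text{ at points }o(1)\quad\text{are all }p^{h^2/d+o(1)}. \tag{A3}$$

Let $\mathcal W(w,\zeta)$ be the quadratic Wasserstein distance between the empirical law of the entries of $w$ and the law of $\zeta$. We use three published facts.

- With high probability, $\|X\|\le3\sigma$ [11].
- If $U$ is Haar distributed on $SO(M)$ and $f$ is $L$-Lipschitz for the unnormalized Hilbert–Schmidt norm, then $\Pr(|f(U)-\mathbb Ef|\ge t)\le2e^{-cMt^2/L^2}$ [12].
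- A standard Gaussian vector $g$ satisfies $\mathbb E\,\mathcal W(g,\xi)^2\le C(\log\log M)/M$ [13].

We have $H=I-X+O(\sigma^2)$. Up to multiples of $I$ and errors $O(\sigma^2)$, the matrices $Z_0$ and $Z_1$ are therefore $X-nX^T$ and $-nX^T$. Also $\mathrm{tr}X^TX\sim\sigma^2$, $\mathrm{tr}X^2=o(\sigma^2)$ and $\mathrm{tr}X=o(\sigma)$. Hence

$$\begin{gathered}\kappa\to1,\quad v^2\sim\sigma^2,\quad\mathrm{tr}Z_0\to n,\quad\mathrm{tr}Z_1\to K,\\ \mathrm{sd}(Z_0)^2\sim(n^2+1)\sigma^2,\quad\mathrm{sd}(Z_1)^2\sim n^2\sigma^2.\end{gathered} \tag{A4}$$

Let $\zeta^j_a$ be Gaussian with mean $\mathrm{tr}Z_j$ and variance $\mathrm{sd}(Z_j)^2+v^2a^2$, and put $\zeta_a=\zeta^0_a$.

### 2. Fixed vectors

Write $X=UX_0U^T$, where $X_0$ is a copy of $X$ and $U$ is an independent Haar rotation. Condition on $X_0$. Each matrix $Z$ above is then a fixed matrix conjugated by $U$. For fixed unit vectors $x,z$,

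$$\mathbb E\langle z,Zx\rangle=\langle z,x\rangle\,\mathrm{tr}Z,\qquad\Pr\big(|\langle z,Z^\circ x\rangle|\ge t\big)\le2e^{-cMt^2/\|Z\|^2}. \tag{A5}$$

**Lemma 1.** *Let $Z,Z'$ be such matrices, with bounded norms. Fix $x\perp\mathbf 1$ with $\|x\|\le1$. There is a standard Gaussian vector $g$ such that*

$$\|Z^\circ\mathbf 1+Z'^\circ x-\varsigma g\|=O_P(M^{-1/2}),\qquad\varsigma^2=\mathrm{sd}(Z)^2+\mathrm{sd}(Z')^2\|x\|^2.$$

*The bound depends only on the bounds for the norms. If $x=0$, the largest entry of the error is $O_P(\sqrt{\log M/M})$.*

*Proof.* Let $w=Z^\circ\mathbf 1+Z'^\circ x$, and let $\Pi$ project onto the span of $\mathbf 1$ and $x$. By (A5), $\mathbb E\|w\|^2=\varsigma^2$ and $\|\Pi w\|=O_P(M^{-1/2})$. Concentration gives $\|w\|=\varsigma+O_P(M^{-1/2})$.

The law of $w$ is invariant under rotations fixing $\mathbf 1$ and $x$. So we may take $(I-\Pi)w$ to point along $(I-\Pi)g$. Both $\|\Pi g\|$ and $\|g\|-1$ are $O_P(M^{-1/2})$, which proves the first claim. If $x=0$, the error is a combination of $\mathbf 1$ and $g$ with coefficients $O_P(M^{-1/2})$. ∎

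The next lemma describes the deficits. The threshold in it is due to Bizeul and Najim [2], who also used the approximation (A6) heuristically.

**Lemma 2.**

*(i) If $\lambda<\infty$, the positive values among the $\epsilon_i/\sigma^2$ converge in law to $\{E_1,\dots,E_{J_\lambda}\}$. For each fixed $c>0$, with high probability no $|r_i|$ is at most $M^{-c}$.*

*(ii) If $\lambda=\infty$, then $J\sim Mp$ and $\|\epsilon\|^2\sim2\sigma^4p$.*

*(iii) If $\lambda>0$ and $\delta\in[M^{-1/5},\sigma]$ is deterministic, then*

$$|\{r<\sigma\}|\preceq p,\quad|\{r<\tfrac14\}|\preceq p^{9/16},\quad|\{|r|\le\delta\}|\preceq p\delta,\quad\|\epsilon\|\preceq p^{1/2}.$$

*On $\{J\ge1\}$, we also have $J/M\succeq p$ and $\|\epsilon\|\succeq p^{1/2}$.*

*Proof.* Delete the first row and column of $I+X$, and let $H'$ be the inverse of what remains. Let $b^T$ and $d$ be the off-diagonal parts of that row and column. The first column of $H$ is $H_{11}(1,-H'd)$, where

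$$H_{11}=(1+X_{11}-b^TH'd)^{-1}.$$

The vectors $b,d$ are Gaussian and independent of $H'$, and $H-(0\oplus H')$ has rank one and bounded norm. It follows that

$$H_{11}=1+O_P(M^{-1/2}),\qquad(H^TH)_{11}=1+\sigma^2\kappa+O_P(M^{-1/2}).$$

By (A5), $\mathrm{tr}H=1+O_P(M^{-1/2})$ and $\kappa=(1-\sigma^2)^{-1}+O_P(M^{-1/2})$. Put $\tau=\sigma/\sqrt{1-\sigma^2}$. Then $\mathrm{sd}(H)=\tau+O_P(M^{-1/4})$, and Lemma 1 gives, with high probability,

$$\max_i|r_i-1-\tau g_i|\le M^{-1/5}. \tag{A6}$$

The variables $1+\tau g_i$ are independent, and each is negative with probability $p$. Given that it is negative, $-(1+\tau g_i)/\sigma^2$ converges with all moments to a unit exponential. If $\lambda>0$, a shift by $M^{-c}=o(\sigma^2)$ changes neither fact to leading order.

The Poisson limit for binomial counts now gives (i) for $\lambda>0$, and Chebyshev's inequality gives (ii). The case $\lambda=0$ follows because $\Pr(1+\tau g_i\le2M^{-c})$ increases with $\tau$. Part (iii) follows from (i), (ii), (A3) and Markov's inequality. ∎

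### 3. All sparse vectors at once

The vectors $s$ and $u$ depend on $X$, so we need uniform estimates. Part (a) below is the usual restricted-isometry argument [14].

**Lemma 3.** *With high probability, the following hold simultaneously for all $\theta\in[1/M,1]$ and all $K$ in a fixed compact interval.*

*(a) For $Z\in\{W,W^T,F\}$ and every $x$,*

$$\|Zx\|_{(\theta)}\le C\omega(\theta)\big(\|x\|+\|x\|_1/\sqrt\theta\big).$$

*For $\theta$-sparse $x$, the bracket is at most $2\|x\|$.*

*(b) For $j=0,1$ and every $\theta$-sparse $x$,*

$$\mathcal W\big(Z_j\mathbf 1+W^Tx,\ \zeta^j_{\|x\|}\big)\le C\omega(\theta)(1+\|x\|).$$

*Proof.* It suffices to treat $\theta=k/M$. Put $\ell=M\omega(\theta)^2=k\log(eM/k)$, so that $\ell\ge\log M$ and $\binom Mk\le e^\ell$. By the previous proof, we may assume $|\mathrm{tr}W|\le\omega(1/M)$. Also $\mathrm{tr}F=0$.

(a) Take $1/4$-nets of the unit spheres on all supports of $k$ indices. There are at most $e^{C\ell}$ pairs of net points. By (A5), outside probability $e^{-2\ell}$, we have $|\langle z,Zx\rangle|\le C\omega(\theta)$ for all $\theta$-sparse unit vectors $x,z$. For general $x$, split its entries, in decreasing order of magnitude, into blocks of $k$. The norms of the blocks sum to at most $\|x\|+\|x\|_1/\sqrt\theta$.

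(b) Divide by $1+\|x\|$. It then suffices to bound the distance $f$ between $tZ_j\mathbf 1+W^Tx$ and

$$\mathcal N\big(t\,\mathrm{tr}Z_j,\ t^2\mathrm{sd}(Z_j)^2+v^2\|x\|^2\big),$$

for $0\le t\le1$ and $\|x\|\le1$. This distance is $C$-Lipschitz in $U$ and in $(t,K,x)$.

Fix $(t,K,x)$. Replacing $x$ by $x-\langle x\rangle\mathbf 1$ and $W$ by $W^\circ$ costs at most $C\omega(\theta)$, because $|\langle x\rangle|\le\sqrt\theta$. Lemma 1 and Ref. [13] then give $f\le C\omega(\theta)$ with probability at least $1/2$. By concentration, for any fixed $L$ we have $f\le C_L\omega(\theta)$ outside probability $e^{-L\ell}$. A net of mesh $\theta$ for $(t,K,x)$ has at most $e^{C\ell}$ points, so a large $L$ makes the bound uniform outside probability $e^{-2\ell}$.

Summing over $k$ completes both parts. ∎

We record some elementary consequences. Suppose $\zeta$ is Gaussian and $\mathcal W(w,\zeta)\le\eta$. An optimal coupling gives, with $L^2$ norms for $\zeta$,

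$$\big|\|w_-\|-\|\zeta_-\|\big|\le\eta,\qquad\|w\|_{(\theta)}\le\eta+C\omega(\theta)\|\zeta\|, \tag{A7}$$

and, for all real $h$ and $t>0$,

$$\Pr(\zeta\le h-t)-\frac{\eta^2}{t^2}\le|\{w<h\}|\le|\{w\le h\}|\le\Pr(\zeta\le h+t)+\frac{\eta^2}{t^2}. \tag{A8}$$

Finally, for any vector $w$ and $\theta\ge1/M$,

$$\|w\|_{(\theta)}<t\sqrt{\theta/2}\quad\Longrightarrow\quad|\{|w|>t\}|\le\|w\|_{(\theta)}^2/t^2. \tag{A9}$$

Indeed, the hypothesis forces this set to have size at most $\theta$.

## Appendix B: The avalanche

Assume $\lambda>0$. We work on an event of probability tending to one on which $\|X\|\le3\sigma$, and on which (A4), Lemma 2(iii) and Lemma 3 hold with deterministic $o(1)$ terms. The rest of the argument is deterministic. It remains valid if $K$ depends on $M$ and on $X$, provided it converges to a constant greater than one. The quantities $n$ and $a_*$ then refer to that constant.

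A set of size $\preceq\theta$ is handled by applying Lemma 3 at level $p^{-o(1)}\theta$. Put $a=\|u\|$ and

$$\mathcal S=\{N=0\},\quad\mathcal R=\{R=0\},\quad\mathcal O=\mathcal R\setminus\mathcal S,\quad\mathcal D=\{r<0\},\quad\mathcal T=\mathcal R\cup\mathcal D.$$

The vector $s$ is supported on $\mathcal S$, the vector $u$ is supported on $\mathcal R$, and $\mathcal O$ is the set of orphans.

### 1. An upper bound on $a$, and proof of Theorem 2

Let $b=\min\{1/2,\ n^2/(n^2+1)\}$ and $q=p^b$. Lemma 3(b), (A3) and (A7) give $\|Y(0)_-\|^2\preceq q$. Lemma 2 gives $\|\epsilon\|\preceq q$.

Insert (A1) into $\langle N,s\rangle+\langle R,u\rangle=0$. The terms containing both $u$ and $s$ cancel, leaving

$$\|Hs\|^2+\langle r_+,u\rangle=\langle\epsilon,u\rangle-\langle Y(0),s\rangle\le\|\epsilon\|a+\|Y(0)_-\|\,\|s\|.$$

Since $\|u\|_1\le\langle r_+,u\rangle/\sigma+a\,|\{r<\sigma\}|^{1/2}$, we obtain

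$$\|s\|^2\preceq q(1+a),\qquad\|u\|_1\preceq q(1+a). \tag{B1}$$

Let $x$ keep the $\lfloor qM\rfloor$ largest entries of $u$. Then $\|u-x\|\le\|u\|_1/\sqrt q\preceq q^{1/2}(1+a)$. Lemma 3(b) therefore gives $\mathcal W(Y(x),\zeta_a)\preceq q^{1/2}(1+a)$. By (A1),

$$Y(x)=N-u-W^T(u-x)-H^THs. \tag{B2}$$

Off the support of $x$, use $N\ge0$ and $u=u-x$. On that support, use (A7). This gives

$$\|Y(x)_-\|\le\|Y(x)\|_{(q)}+2\|u-x\|+2\|s\|\preceq q^{1/2}(1+a).$$

Hence $\|(\zeta_a)_-\|\preceq q^{1/2}(1+a)$. If $a\ge\sigma^{-2}$, the left side is at least $c\sigma a$, which is impossible for large $M$. So $a\preceq1$ and $\|(\zeta_a)_-\|^2\preceq q$.

The quantity $\|(\zeta_a)_-\|$ increases with $a$. By (A3), every fixed $a_0\in[0,\limsup a)$ therefore satisfies $n^2/(n^2+1+a_0^2)\ge b$. Equivalently,

$$a^2\le(n^2-1)_++o(1). \tag{B3}$$

Now (A1) and (B1) imply

$$\|R-\mathbf 1\|\to0,\qquad\|N-n\mathbf 1-u\|\to0. \tag{B4}$$

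For $n\le1$, this proves Theorem 2.

On $\mathcal S$, Eq. (B2) bounds $Y(x)$ from above by a vector of norm $\preceq q^{1/2}$. Also $|\{Y(x)\le\sigma\}|\preceq q$, by (A8), (A3) and (B3). Markov's inequality gives

$$|\mathcal S|\preceq q. \tag{B5}$$

### 2. Far fewer resources than species are lost

From now on $n>1$, so that $q=p^{1/2}$ and $a\le a_*+o(1)$. Set

$$\delta=p^{1/(256n)},\qquad\theta=q\delta^8=p^{1/2+1/(32n)}.$$

Let $x$ now keep the $\lfloor\theta M\rfloor$ largest entries of $u$. Then $\|u-x\|\preceq q^{1/2}\delta^{-4}$. Lemma 3(a), (B1) and (B5) give

$$\|Ws\|_{(q)}+\|Fs\|_{(q)}\preceq q,\qquad\|W^T(u-x)\|_{(q)}\preceq q\delta^{-4}. \tag{B6}$$

By (A9), each of these three vectors exceeds $1/64$ in absolute value only on a set of size $\preceq q^2\delta^{-8}\le\theta$. The set $\{r<1/4\}$ has size $\preceq p^{9/16}\le\theta$.

Take $i\in\mathcal R$ outside these four sets. Then $s_i=r_i-(Ws)_i\ge15/64$, so $N_i=0$. Equation (B2) then gives $Y(x)_i\le-1/8$. By Lemma 3(b), (A8) and (A3),

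$$|\{Y(x)\le-\tfrac18\}|\preceq p^{(n+1/16)^2/(2n^2)}+\theta\preceq\theta.$$

We conclude that

$$|\mathcal T|\preceq\theta. \tag{B7}$$

In particular, Lemma 3(b) applies to $u$ itself. Writing $Y=Y(u)$, we have

$$\mathcal W(Y,\zeta_a)\preceq q^{1/2}\delta^4. \tag{B8}$$

### 3. The self-limitation of the orphans

Complementarity and (A1) give

$$N=(Y+u+Fs)_+,\qquad\kappa s=(Y+u+Fs)_-. \tag{B9}$$

Hence $|\kappa s-Y_-|\le|Fs|+Y_-1_{\mathcal R}$ entrywise. The left side is supported on $\mathcal S\cup\{Y<0\}$, which has size $\preceq q$. Also $\|Y1_{\mathcal R}\|\preceq q^{1/2}\delta^4$, by (A7), (B7) and (B8). Using (B6) and then Lemma 3(a), we find

$$\|\kappa s-Y_-\|\preceq q^{1/2}\delta^4,\qquad\|1_{\mathcal T}W(\kappa s-Y_-)\|\preceq q\delta^4. \tag{B10}$$

To evaluate $WY_-$, compare the functions

$$\Psi(x)=\tfrac12\|Y(x)_-\|^2,\qquad\psi(x)=\tfrac12\mathbb E(\zeta_{\|x\|})_-^2.$$

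The function $\Psi$ is convex, and $\nabla\Psi(u)=-WY_-$. Put $P(t)=\Pr(\zeta_t<0)$. Differentiating $\psi$ with respect to the Gaussian variance gives $\nabla\psi(x)=v^2P(\|x\|)x$.

For $t\le a_*+o(1)$, both $P(t)$ and $P'(t)$ are nonnegative and $\preceq q$. Thus, for unit $z$ and $\|x\|\le a_*+o(1)$,

$$v^2P(\|x\|)\le\langle z,\nabla^2\psi(x)z\rangle\preceq q. \tag{B11}$$

Let $z$ be any unit vector supported on $\mathcal T$. Lemma 3(b) and (A7) give, uniformly in $z$,

$$|\Psi(u+tz)-\psi(u+tz)|\preceq q\delta^4\qquad(|t|\le\delta). \tag{B12}$$

Apply the convexity inequality $t\langle\nabla\Psi(u),z\rangle\le\Psi(u+tz)-\Psi(u)$ with $t=\delta^2$. By (B11) and (B12),

$$\langle\nabla\Psi(u)-\nabla\psi(u),z\rangle\preceq q\delta^2.$$

Take the supremum over $z$ and use (B10). With

$$\Gamma=v^2P(a)/\kappa\preceq q,\qquad e=1_{\mathcal T}(Ws+\Gamma u),$$

we obtain

$$\|e\|\preceq q\delta^2,\qquad R=r-s+\Gamma u-e\quad\text{on }\mathcal T. \tag{B13}$$

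### 4. The orphans and their abundances

On $\mathcal O$ we have $R=s=0$, so $\Gamma u=-r+e\ge0$. There, both $|\Gamma u-\epsilon|$ and $r_+$ are at most $|e|$.

On $\mathcal T\setminus\mathcal O$, a positive $u_i$ forces $i\in\mathcal R\cap\mathcal S$. By (B9), $u\le(Y_-+|Fs|)1_{\mathcal R}$ on this set, so $\|\Gamma u1_{\mathcal T\setminus\mathcal O}\|\preceq q^{3/2}\delta^4$. Moreover, $R\ge0$ and (B13) give $\epsilon\le\Gamma u+|e|$.

Together, these bounds yield

$$\|\Gamma u-\epsilon\|\preceq q\delta^2,\qquad\|r1_{\mathcal O\triangle\mathcal D}\|\preceq q\delta^2. \tag{B14}$$

By Lemma 2(iii) and $q^2=p$,

$$|\mathcal O\triangle\mathcal D|\le|\{|r|\le\delta\}|+\delta^{-2}\|r1_{\mathcal O\triangle\mathcal D}\|^2\preceq p\delta.$$

This is $o(J/M)$ when $J\ge1$, and less than $1/M$ when $\lambda<\infty$. The claims about the set of orphans follow.

Assume now that $J\ge1$. Then $\|\epsilon\|\succeq q$, so (B14) gives $\Gamma a\sim\|\epsilon\|$. Hence $P(a)\succeq p^{1/2}$. By (A3), this forces $\liminf a\ge a_*$. Together with (B3),

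$$a\to a_*,\qquad P(a)\sim\frac{\|\epsilon\|}{a_*\sigma^2},\qquad\|u-\epsilon/\Gamma\|\preceq\delta^2. \tag{B15}$$

With (B4), this proves the abundance formula in (3). The two moments follow because $\langle\epsilon\rangle/\|\epsilon\|\le|\mathcal D|^{1/2}\to0$.

### 5. Counting extinct species

By (B9), $\mathcal S=\{Y+u+Fs\le0\}$. The set $\mathcal R\cup\{|Fs|>\delta^2\}$ has size $\preceq\theta$, by (B6), (B7) and (A9). Outside this set, $\mathcal S$ lies between $\{Y\le-\delta^2\}$ and $\{Y\le\delta^2\}$. Apply (A8) with $t=\delta^2$, and use (B8):

$$\big||\mathcal S|-P(a)\big|\preceq\Pr(|\zeta_a|\le2\delta^2)+q\delta^4+\theta\preceq q\delta^2.$$

Since $P(a)\succeq q$, we have $D_N\sim MP(a)$. Equation (B15) completes the proof of Theorem 1(b). ∎

## Appendix C: Resource extinctions and the spectrum

We keep the setting of Appendix B, with $n>1$ and $J\ge1$.

### 1. Proof of Theorem 3(a)

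Let $V=N+\kappa R-u$. If $V_i<0$, then $u_i>0$. If $i\in\mathcal R\setminus\mathcal O$, then $V_i=-u_i$. Therefore

$$\{V<0\}\subset\mathcal R\subset\{V\le0\}\cup\mathcal O.$$

Put $x=\epsilon/\Gamma$. Its support has size $\preceq p$, and $\|x\|\to a_*$. By (A2),

$$V=(Z_1\mathbf 1+W^Tx)+W^T(u-x)+(F-\kappa W)s.$$

We treat the three terms in turn.

- The first is within Wasserstein distance $\preceq p^{1/2}$ of $\zeta^1_{\|x\|}$. By (A3) and (A4), $\Pr(\zeta^1_{\|x\|}\le\pm3\sigma)=p^{\beta+o(1)}$.
- The vector $u-x$ is supported on $\mathcal T$ and has norm $\preceq\delta^2$. By Lemma 3(a) and (A9), the second term exceeds $\sigma$ in absolute value on a set of size $\preceq(|\mathcal R|+p)\delta^4$.
- By (B6) and (A9), the third term exceeds $\sigma$ in absolute value on a set of size $\preceq p$.

Since $|\mathcal O|=p^{1+o(1)}$, Eq. (A8) gives

$$|\mathcal R|\preceq p^\beta+p+\delta^4|\mathcal R|,\qquad p^\beta\preceq|\mathcal R|+p.$$

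Also $|\mathcal R|\ge|\mathcal O|$. Hence $|\mathcal R|=p^{\min(1,\beta)+o(1)}$. ∎

### 2. Proof of Theorem 3(b)

We first show that, uniformly over unit vectors $z$ supported on $\mathcal R$,

$$\|1_{\mathcal S\setminus\mathcal R}W^Tz\|^2\succeq q. \tag{C1}$$

Let $\mathcal B=\{Y<\delta|W^Tz|\}$. The second difference of $y_-^2/2$ with step $h$ is at most $h^21_{\{y<|h|\}}$. Using (B11), (B12) and $a\to a_*$, we get

$$\delta^2\|1_{\mathcal B}W^Tz\|^2\ge\Psi(u+\delta z)+\Psi(u-\delta z)-2\Psi(u)\succeq q\delta^2.$$

By (B9), the part of $\mathcal B$ outside $\mathcal S\setminus\mathcal R$ is contained in

$$\mathcal R\cup\{|Fs|>\delta^2\}\cup\{|W^Tz|>\delta^{-1/2}\}\cup\{|Y|\le\delta^{1/2}\}.$$

The first three sets have size $\preceq\theta$; for the third, use Lemma 3(a) and (A9). The fourth has size $\preceq q\delta^{1/2}$, by (A8). By Lemma 3(a), their union contributes $\preceq q\delta^{1/2}$ to the squared norm of $W^Tz$. This proves (C1).

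Let $w$ be a unit vector vanishing on $\mathcal S$. Write $\bar C^Tw=z+z'$, with $z$ supported on $\mathcal R$ and $z'$ supported off it. Then $\langle w,Aw\rangle=\|z'\|^2$.

Either $\|z'\|>1/4$ or $\|z\|\ge1/2$. In the second case, the identity $w=H^T(z+z')$ gives $W^Tz=-H^Tz'$ on $\mathcal S\setminus\mathcal R$, and (C1) gives $\|z'\|^2\succeq q$. Thus every eigenvalue of $A$ is $\succeq q$.

Conversely, for $z$ supported on $\mathcal O$, put $w=H^Tz-1_{\mathcal S}W^Tz$. This vector vanishes on $\mathcal S$, and $\|w-z\|\le\|W\|\|z\|$. Off $\mathcal R$, we have $\bar C^Tw=-\bar C^T1_{\mathcal S}W^Tz$. Lemma 3(a) therefore gives $\langle w,Aw\rangle\preceq q\|w\|^2$. By the min–max principle, at least $\#\mathcal O$ eigenvalues are $\preceq q$.

Finally, $A$ is within $7\sigma$ of the diagonal matrix with zeros on $\mathcal O$ and ones elsewhere. Its remaining eigenvalues are therefore $1+O(\sigma)$. The small eigenvalues contribute $\preceq|\mathcal O|/q\preceq p^{1/2}$ to $\nu$, so $\nu\to1$. ∎

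## Appendix D: Without a deficit

Drop the constraint $R\ge0$, and project $K\mathbf 1$ onto $\{\bar CR\le\mathbf 1\}$. The projection $R$ and its multiplier $N$ satisfy (A1) and (A2) with $u=0$. From $\langle N,s\rangle=0$ we get $\|s\|\le2\|Y(0)_-\|$. Since $\|Y(0)-n\mathbf 1\|=O(\sigma)$, it follows that $\|N-n\mathbf 1\|\to0$. This proves the remark in Sec. II B about negative resource levels.

To prove Theorem 1(a), we may assume $\lambda<\infty$, so that $\sigma^2\le(1+o(1))/(2\log M)$. Put $b_0=n^2/(n^2+1)>1/2$. Lemma 3(b) with $x=0$ gives $\|s\|^2\le M^{-b_0+o(1)}$. On $\{N=0\}$ we have $Y(0)=-H^THs$. With $t=1/\log M$, Eq. (A8) then gives

$$|\{N=0\}|\le|\{Y(0)\le t\}|+4\|s\|^2/t^2\le M^{-b_0+o(1)}. \tag{D1}$$

By Lemma 3(a), every entry of $Ws$ and $Fs$ has absolute value at most $M^{1/2-b_0+o(1)}\le M^{-c}$.

Suppose $J=0$. If $s_i=0$, then $R_i=r_i-(Ws)_i>0$ by Lemma 2(i). If $s_i>0$, then $N_i=0$, and (A2) gives $\kappa R_i=(Z_1\mathbf 1)_i+o(1)$. By Lemma 1 and (A4),

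$$\min_i(Z_1\mathbf 1)_i\ge K-n\sigma\sqrt{2\log M}-o(1)\ge1-o(1).$$

Since $Z_1$ is affine in $K$, the lower bound $1-o(1)$ holds on a compact interval of $K$ once it holds at the endpoints.

Thus $R>0$, and $R$ is also the projection onto the smaller set that includes the constraint $R\ge0$. Every steady state has this $R$. It therefore has $u=0$ and the same $N=H^T(K\mathbf 1-R)$. Equation (D1) completes the proof. ∎

## Appendix E: Nonzero mean

Let $(N,R)$ be a steady state with $\mu\ge0$, and put $m'=1-\mu\langle R\rangle$. We have $R\ne0$, since $R=0$ would force $N=0$ and $u<0$. Because $(I+X)R\le m'\mathbf 1$,

$$0<(1-3\sigma)\|R\|^2\le\langle R,(I+X)R\rangle\le m'\langle R\rangle. \tag{E1}$$

So $m'>0$. The pair $(\tilde N,\tilde R)=(N,R)/m'$ is a steady state of the $\mu=0$ model with supply $k=(K-\mu\langle N\rangle)/m'$.

The definitions and complementarity give

$$\frac1{m'}=1+\mu\langle\tilde R\rangle,\qquad\frac K{m'}=k+\mu\langle\tilde N\rangle,\qquad\langle\tilde N\rangle=k\langle\tilde R\rangle-\|\tilde R\|^2.$$

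Eliminating $m'$ and $\langle\tilde N\rangle$, we find

$$k=K+\frac{\mu\|\tilde R\|^2}{1+\mu\langle\tilde R\rangle}.$$

By (E1), $k\in[K,K+2]$. The estimates of Appendix A hold simultaneously on this interval. Applying (B4) along subsequences on which $k$ converges gives $\|\tilde R-\mathbf 1\|\to0$. Hence $k\to K+\rho$ and $1/m'\sim1+\mu$.

Appendices B, C 1 and D now apply to $(\tilde N,\tilde R)$, which has the same extinct species and resources as $(N,R)$. This proves Theorem 4. ∎
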